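# Sharp approximation thresholds for mean–covariance bounds on portfolios of European call options

Claude

*Autonomous unpublished manuscript*

**Abstract**

For one European call, the mean and variance of the asset price give sharp closed-form bounds on the expected payoff and on its variance. We determine how accurately the corresponding upper bounds can be computed in polynomial time for a long portfolio of calls on many assets, whose prices are real-valued with known means and covariances.

First, suppose every strike is within $\kappa$ standard deviations of the mean price. The sum of the single-asset bounds approximates the largest expected payoff within a factor $\alpha(\kappa)$, where $\alpha(0)=\sqrt{\pi/2}$ and $\alpha(\kappa)=\ln(1+\kappa)+O(1)$. Achieving any smaller factor is NP-hard. With unrestricted strikes, no constant factor is possible unless P = NP. Second, we give a closed-form bound on the variance of the payoff that is within a factor $\pi/2$ of the sharp bound, and prove that any smaller factor is NP-hard.

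Both hardness results follow from one theorem on the marginal distributions that a correlation matrix permits. That theorem also gives a dichotomy. For a fixed common marginal with mean zero and variance one, either the marginal is a normal scale mixture and every correlation matrix is attainable, or deciding attainability is NP-hard.

## 1 Introduction

Semiparametric bounds replace a model for an asset price by a few of its moments. Scarf [20] and Lo [14] found the largest expected payoff of a call given the mean and variance. Zuluaga, Peña and Du [22] added third-order information, and obtained closed-form bounds on the *risk* of the call, measured by the variance of its payoff. These formulas concern a single asset.

Options are usually held in portfolios, and one usually has an estimate of the covariance matrix. Bounds that use this information go back to Boyle and Lin [3]. Several versions of the problem are NP-hard to solve exactly [1, 2, 11], and this has motivated semidefinite relaxations (see, e.g., [11, 15]). Hardness of exact computation leaves open whether an efficient method can come within one percent of the sharp bound. We know of no earlier result that excludes this.

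We find the best possible approximation factor for the upper bounds on both quantities studied in [22]. In each case a closed-form expression achieves it.

* **Expected payoff (Section 2).** For long portfolios with strikes within $\kappa$ standard deviations of the means, no polynomial-time method has a better guarantee than adding the single-asset bounds, unless P = NP (Theorem 2). That sum ignores the correlations altogether. Its guarantee grows like $\ln\kappa$.
* **Risk (Section 3).** We extend the upper bound of [22, Theorem 9] to long portfolios of basket options with a static hedge (Theorem 4). The resulting formula is within a factor $\pi/2$ of the sharp bound, and improving this factor is NP-hard (Theorem 5).

The main result behind these statements is Theorem 1. It says that it is NP-hard to distinguish a correlation matrix that permits any marginals fixed in advance from one that forces the marginals, on average, to be close to a normal scale mixture. We apply it also to multi-item inventory management (Section 2.3) and to the compatibility of marginals with correlations (Section 3.3).

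The proof uses several ideas from complexity theory. Encoding a constraint problem as a linear subspace, and testing it with the central limit theorem, is the method of Guruswami, Raghavendra, Saket and Wu [10] and of Briët, Regev and Saket [4]. The latter obtained the threshold $\pi/2$ for maximizing a positive semidefinite quadratic form over the cube. Both use Khot's smoothing of parallel repetition [12], and our Lemma 9 adapts their decoding argument.

Those reductions need only one good vector in the subspace. A moment problem needs a distribution of good vectors whose *entire covariance matrix* can be written down without knowing any of them. This is a zero-knowledge requirement, of the kind studied by Dwork et al. [7] and used by Broadbent and Grilo [5] for the quantum marginal problem. We meet it with an explicit construction based on the familiar device of randomizing products in a finite group. The matrix it produces is a valid covariance matrix even when the constraint problem has no solution.

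Prices take values in $\mathbb R^d$ unless stated otherwise. Our upper bounds remain valid on $\mathbb R^d_+$, and so do the hardness results for payoff, risk and inventory cost (Section 3.2). The approximation guarantees are claimed only on $\mathbb R^d$. The dimension $d$ is part of the input, and all input data are rational. To *approximate* $p\ge0$ *within a factor* $\beta$ means to return a number in $[p,\beta p]$.

## 2 Bounds on the payoff of a portfolio of European calls

Let $S\in\mathbb R^d$ be the vector of prices at maturity. The portfolio holds $c_i>0$ calls with strike $K_i$ on asset $i$. The sharp upper bound on its expected payoff is

$$
(\overline P)\qquad
\begin{array}{rll}
\overline p=&\sup&\mathbb E_\pi\Big(\sum_{i=1}^d c_i(S_i-K_i)^+\Big)\\
&\text{s.t.}&\mathbb E_\pi(S)=\mu,\quad \operatorname{Cov}_\pi(S)=\Sigma,\\
&&\pi\text{ a distribution on }\mathbb R^d.
\end{array}
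$$

Here $\Sigma$ is positive semidefinite and $\sigma_i=\sqrt{\Sigma_{ii}}>0$. We write $k_i=(K_i-\mu_i)/\sigma_i$ for the standardized strikes.

### 2.1 Bounds that do not use the correlations

The Scarf–Lo bound on the real line states that a random variable $X$ with mean zero and variance one satisfies

$$
\mathbb E(X-k)^+\le \ell(k):=\tfrac12\big(\sqrt{1+k^2}-k\big). \tag{1}
$$

Equality holds for the mean-zero distribution on the two points $k\pm\sqrt{1+k^2}$.

Let $Z$ be standard normal. A *normal scale mixture* is the distribution of $RZ$, where $R\ge0$ is independent of $Z$. Let $\mathcal G$ be the set of these distributions with $\mathbb E R^2\le1$. Define

$$
U=\sum_i c_i\sigma_i\,\ell(k_i),\qquad
L=\sup_{G\in\mathcal G}\sum_i c_i\sigma_i\int(x-k_i)^+\,dG(x).
$$

Neither quantity involves the off-diagonal entries of $\Sigma$.

**Proposition 1** *Every instance of $(\overline P)$ satisfies $L\le\overline p\le U$.*

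*Proof.* The upper bound follows from (1). The function $r\mapsto\mathbb E(rZ-k)^+$ is nondecreasing on $[0,\infty)$, so in the definition of $L$ we may take $\mathbb ER^2=1$. Let $Y$ be an independent centered normal vector with covariance $\Sigma$. Then $S=\mu+RY$ is feasible, and each $(S_i-\mu_i)/\sigma_i$ is distributed as $RZ$. □

For $\kappa\ge0$, let $\alpha(\kappa)$ be the supremum of $U/L$ over all portfolios with $|k_i|\le\kappa$ for every $i$.

**Proposition 2** *We have $\alpha(0)=\sqrt{\pi/2}$ and*
$$\ln(1+\kappa)\le\alpha(\kappa)\le 6+\ln(1+\kappa).$$

*Proof.* See the Appendix. □

### 2.2 Bounds that use the correlations

One would like to use the correlations to locate $\overline p$ in the interval $[L,U]$. The next theorem implies that even telling the two ends apart is intractable. Write

$$
W(F,G)=\sup\Big\{\Big|\int h\,dF-\int h\,dG\Big| : h\text{ is 1-Lipschitz}\Big\}
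$$

for the Wasserstein distance.

**Theorem 1** *Fix $\varepsilon>0$ and distributions $F_1,\dots,F_m$ on $\mathbb R$, each with mean zero and variance one. The input is a positive definite correlation matrix $C$ of order $d=mn$, with its indices partitioned into sets $I_1,\dots,I_m$ of size $n$. It is NP-hard to distinguish the following two cases, both of which occur.*

*(i) Some random vector $X$ with covariance $C$ has $X_i\sim F_j$ for every $j$ and every $i\in I_j$.*

*(ii) For every mean-zero random vector $X$ with covariance $C$, there is a single $G\in\mathcal G$ such that*

$$
W\Big(\frac1n\sum_{i\in I_j}\operatorname{law}(X_i),\,G\Big)\le\varepsilon\qquad(j=1,\dots,m), \tag{2}
$$

*and moreover*

$$
\mathbb E\Big(\frac1d\sum_i|X_i|+\Big|\frac1d\sum_iX_i\Big|\Big)^2\le\frac2\pi+\varepsilon. \tag{3}
$$

*Proof.* See the Appendix. □

**Theorem 2** *Fix $\kappa\ge0$, and consider the instances of $(\overline P)$ with $|k_i|\le\kappa$ for every $i$. The bound $U$ approximates $\overline p$ within the factor $\alpha(\kappa)$. For every $1\le\beta<\alpha(\kappa)$, approximating $\overline p$ within the factor $\beta$ is NP-hard. With unrestricted strikes, approximating $\overline p$ within any constant factor is NP-hard.*

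*Proof.* Proposition 1 gives $\overline p\le U\le\alpha(\kappa)L\le\alpha(\kappa)\overline p$.

Let $\beta<\alpha(\kappa)$. Choose weights $c_1,\dots,c_m$ and standardized strikes $k_1,\dots,k_m\in[-\kappa,\kappa]$, with unit variances, such that $U>\beta L$. By continuity they can be taken rational. Let $F_j$ attain (1) at $k_j$, and choose $\varepsilon$ with $\beta(L+\varepsilon\sum_jc_j)<U$.

Given a matrix $C$ as in Theorem 1, set $\Sigma=C$ and give all assets the same integer mean $\mu_0$. Hold $c_j/n$ calls with strike $\mu_0+k_j$ on each asset of $I_j$. In case (i), $\overline p=U$. In case (ii), inequality (2) gives $\overline p\le L+\varepsilon\sum_jc_j$. An approximation within the factor $\beta$ distinguishes the cases.

The last assertion follows because $\alpha$ is unbounded. □

Since both cases of Theorem 1 occur, correlations can move the sharp bound from $U$ to within any given distance of $L$, once each position is spread over enough assets. They can therefore be very informative. Theorem 2 says that, unless P = NP, this information cannot always be extracted in polynomial time.

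### 2.3 An inventory management application

Consider $d$ products with demand vector $D$, unit holding costs $h_i$, and unit shortage costs $b_i$. The multi-item version of Scarf's problem is

$$
\overline c=\inf_{q}\ \sup_{\pi}\ \mathbb E_\pi\sum_{i=1}^d\big(h_i(q_i-D_i)^++b_i(D_i-q_i)^+\big),
$$

where $\pi$ ranges over the distributions on $\mathbb R^d$ with given mean and covariance.

**Theorem 3** *Approximating $\overline c$ within any constant factor is NP-hard.*

*Proof.* For $j=1,\dots,m$, let $F_j$ put mass $1/(1+j^2)$ at $j$ and the remaining mass at $-1/j$. Take $C$ from Theorem 1 and a common mean $\mu_0$. For $i\in I_j$, set $h_i=1/(nj^2)$ and $b_i=1/n$. Let $H_m=\sum_{j\le m}1/j$.

In case (i), any order quantity $\mu_0+t$ for an item of $I_j$ has expected cost at least

$$
\frac1n\cdot\frac{(j-t)+(t+1/j)}{1+j^2}=\frac1{nj}.
$$

Hence $\overline c\ge H_m$.

In case (ii), order $\mu_0+\lambda j$ of each item of $I_j$, where $\lambda>0$. With $X_i=D_i-\mu_0$, its expected cost is at most $n^{-1}\big(\lambda/j+2\mathbb E(X_i-\lambda j)^+\big)$. We have $\sum_j(x-\lambda j)^+\le(x^+)^2/(2\lambda)$, and $\int(x^+)^2dG\le1/2$ for $G\in\mathcal G$. By (2),

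$$
\overline c\le\lambda H_m+\frac1{2\lambda}+2m\varepsilon .
$$

Taking $\lambda=(2H_m)^{-1/2}$ and $\varepsilon=1/(2m)$ gives $\overline c\le\sqrt{2H_m}+1$. The ratio between the two cases is unbounded in $m$. □

## 3 Bounds on the risk of a portfolio's payoff

We now allow basket options and a static hedge. For $a_1,\dots,a_m,\Delta\in\mathbb R^d$, let

$$
\psi(S)=\sum_{i=1}^m(a_i^TS-K_i)^+-\Delta^TS .
$$

Position sizes are absorbed into $a_i$ and $K_i$. Their signs are arbitrary, so long puts are included. The sharp upper bound on the risk is

$$
(\overline R)\qquad
\begin{array}{rll}
\overline r=&\sup&\operatorname{Var}_\pi(\psi(S))\\
&\text{s.t.}&\mathbb E_\pi(S)=\mu,\quad \operatorname{Cov}_\pi(S)=\Sigma,\\
&&\pi\text{ a distribution on }\mathbb R^d.
\end{array}
$$

### 3.1 A closed-form risk bound and its optimality

Set $a_0=\sum_{i=1}^ma_i-2\Delta$, and define

$$
\gamma(x)=\frac12\sum_{i=0}^m|a_i^Tx|,\qquad
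B=\frac14\Big(\sum_{i=0}^m\sqrt{a_i^T\Sigma a_i}\Big)^2 .
$$

**Theorem 4** *For every positive semidefinite $\Sigma$,*

$$
\overline r=\sup\{\mathbb E\,\gamma(X)^2:\ \mathbb EX=0,\ \operatorname{Cov}(X)=\Sigma\}, \tag{4}
$$

*and $\frac2\pi B\le\overline r\le B$.*

*Proof.* See the Appendix. □

For one unhedged call, $B$ is the variance of the asset price, as in [22, Theorem 9]. Formula (4) also shows that $\overline r$ does not depend on the means or strikes, and that the hedge $\Delta=\frac12\sum_{i\ge1}a_i$ minimizes it.

**Theorem 5** *For every $1\le\beta<\pi/2$, approximating $\overline r$ within the factor $\beta$ is NP-hard. This holds even for unhedged, equally weighted portfolios of at-the-money calls on single assets.*

*Proof.* Apply Theorem 1 with the single distribution $F_1$ uniform on $\{-1,1\}$. Take $\Sigma=C$, a common mean $\mu_0$, and $\psi(S)=d^{-1}\sum_i(S_i-\mu_0)^+$.

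In case (ii), (3) and (4) give $\overline r\le\frac14(2/\pi+\varepsilon)$.

In case (i), let $\zeta$ be an independent Bernoulli variable with mean $p\in(0,1)$, and set $S_i=\mu_0+p^{-1/2}\zeta X_i$. This vector is feasible. The variable $A=d^{-1}\sum_iX_i^+$ has mean $1/2$, so

$$
\operatorname{Var}(\psi(S))=\mathbb EA^2-p/4\ge(1-p)/4 .
$$

For small fixed $p$ and $\varepsilon$, the ratio between the two cases exceeds $\beta$. □

### 3.2 Nonnegative prices and third-order information

The bounds in [22] assume nonnegative prices, and some of them use third moments. Neither feature removes the obstruction.

**Proposition 3** *The hardness assertions of Theorems 2, 3 and 5 hold for distributions on $\mathbb R^d_+$, on instances guaranteed to be feasible. If all third-order cross moments are also prescribed, Theorem 5 and the last assertion of Theorem 2 still hold, on either $\mathbb R^d$ or $\mathbb R_+^d$.*

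*Proof.* Restricting the distributions preserves the estimates in case (ii). In case (i), the distributions used above satisfy $|S_i-\mu_0|\le M$, or $|D_i-\mu_0|\le M$, for a constant $M$. Take $\mu_0\ge d+M$, so that they are supported on $\mathbb R_+^d$.

For feasibility in both cases, let $\xi$ be a uniform sign and let $Y$ be an independent, uniformly chosen column of $C^{1/2}$. The vector $\sqrt d\,\xi Y$ is symmetric, has covariance $C$, and has entries bounded by $\sqrt d$.

For the second assertion, prescribe all third-order central moments to be zero. The vector just constructed still shows feasibility. In case (i), replace $X$ by $\xi X$. The proof of Theorem 5 is unchanged. In the proof of Theorem 2 the expected payoff is still at least $U/2$, which suffices because $\alpha$ is unbounded. □

### 3.3 A risk management application

Risk models are often specified by marginal distributions and a correlation matrix. Embrechts, McNeil and Straumann [8] emphasized that such a specification can be inconsistent. Call $C$ *attainable for $F$* if it is the correlation matrix of a random vector whose marginals all equal $F$.

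When $F$ is uniform on $\{-1,1\}$, attainability is equivalent to membership in the correlation polytope, which is NP-hard [17]. When $F$ is uniform on an interval, the attainable matrices are the Spearman rank correlation matrices. Every correlation matrix of order at most 9 is of this kind [6], and this fails for orders 12 and higher [21]. Theorem 1 settles the question of hardness for every $F$.

**Theorem 6** *Fix a distribution $F$ with mean zero and variance one. If $F$ is a normal scale mixture, every correlation matrix is attainable for $F$. Otherwise, deciding attainability for $F$ is NP-hard. In particular, recognizing Spearman rank correlation matrices is NP-hard.*

*Proof.* The first assertion is the classical construction used in Proposition 1.

If $R_kZ\to F$ weakly and $\mathbb ER_k^2\le1$, a subsequence of the $R_k$ converges weakly, so $F\in\mathcal G$. Hence, when $F$ is not a normal scale mixture, we can choose $0<\varepsilon<\inf_{G\in\mathcal G}W(F,G)$. Apply Theorem 1 with the single distribution $F$. The matrix $C$ is attainable in case (i), and by (2) it is not attainable in case (ii).

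Finally, a nondegenerate distribution with bounded support is not a normal scale mixture. □

## 4 Appendix

*Proof of Proposition 2.* When all $k_i=0$, we have $U=\frac12\sum_ic_i\sigma_i$ and $L=(2\pi)^{-1/2}\sum_ic_i\sigma_i$. This gives $\alpha(0)$.

For the lower bound, let $\kappa>0$. Take unit variances, strikes $k_j=j\kappa/m$ and weights $\kappa/m$, for $j=1,\dots,m$. Since $\sum_j(\kappa/m)(x-k_j)^+\le(x^+)^2/2$, we have $L\le1/4$. Also $\ell(k)\ge1/(4+4k)$ for $k\ge0$. Thus, as $m\to\infty$,

$$
U\to\int_0^\kappa\ell(k)\,dk\ge\tfrac14\ln(1+\kappa).
$$

For the upper bound we use the known fact that $\ell$ is itself the call price function of a distribution (see [13] and the references therein). That distribution is a normal scale mixture:

$$
\ell(k)=\int_0^\infty\mathbb E(rZ-k)^+\,r^{-3}e^{-1/(2r^2)}\,dr. \tag{5}
$$

Indeed, both sides vanish as $k\to\infty$ and have second derivative $\frac12(1+k^2)^{-3/2}$.

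Let $M=1+\kappa$ and $0\le k\le\kappa$. The range $r>M$ contributes at most $1/(M\sqrt{2\pi})<0.4/M$ to (5). Replace this part of the mixing measure by an atom of mass $5/M^2$ at $M$. The atom contributes at least $5\,\mathbb E(Z-1)^+/M>0.4/M$.

The new measure has total mass at most $6$ and second moment at most $A:=6+\ln M$. Divide it by $A$ and put the remaining probability at $r=0$. This gives $G\in\mathcal G$ with $\int(x-k)^+dG\ge\ell(k)/A$ for $0\le k\le\kappa$. Replacing $k$ by $-k$ adds $k$ to both the integral and $\ell$, so the inequality holds on $[-\kappa,\kappa]$. Hence $L\ge U/A$. □

The proof of Theorem 1 relies on three published results.

**Fact 1** (Petrank [16]) *There is $\varepsilon_0>0$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\varepsilon_0$ of the edges monochromatic.*

We call graphs of the second kind *far from colorable*. We may assume $\varepsilon_0\le1/6$, so that the complete graph on four vertices is one of them.

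**Fact 2** (Raz [18]) *Suppose a two-prover one-round game has value at most $1-c$, where $c>0$, and answer sets of size at most $s$. Its $r$-fold parallel repetition has value at most $\beta_0^r$, where $\beta_0<1$ depends only on $c$ and $s$.*

Here the value is the largest winning probability when each prover sees only its own question. In the repetition, $r$ independent pairs of questions are asked and all $r$ games must be won.

**Fact 3** (Goldstein [9]) *If $\xi_a$ are finitely many independent mean-zero random variables with total variance $\tau^2>0$, then*
$$W\Big(\operatorname{law}\Big(\sum_a\xi_a\Big),\operatorname{law}(\tau Z)\Big)\le\tau^{-2}\sum_a\mathbb E|\xi_a|^3.$$

In particular, the distance is at most $b$ if $|\xi_a|\le b$ for all $a$. This last statement also holds when $\tau=0$.

**A constraint system.** Let $\Gamma$ be a graph with at least one edge. We build a simple auxiliary graph, whose vertices and edges we call *nodes* and *arcs*.

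Start with one node $o$. For each vertex $u$ of $\Gamma$, add two nodes $u',u''$ and the triangle $\lambda_u=(o,u',u'',o)$.

For each edge $uv$ of $\Gamma$, consider the three closed walks $\lambda_u$, $\lambda_v$ and $\lambda_u\lambda_v$, of lengths 3, 3 and 6. To each such walk $(w_0,\dots,w_p=w_0)$ attach a *prism*. It consists of new nodes $w_0^*,\dots,w_{p-1}^*$ and the arcs $w_iw_i^*$ and $w_i^*w_{i+1}^*$, with indices modulo $p$. Its *faces* are

* the $p$ *squares* $(w_i,w_{i+1},w_{i+1}^*,w_i^*)$, and
* the *cap* $(w_0^*,\dots,w_{p-1}^*)$.

Every face is a simple cycle, and each edge of $\Gamma$ contributes 15 faces. We will use the following property.

> (∗) Distinct caps have no common node. Two distinct faces have at most two common nodes, and if they have two, these are joined by an arc belonging to both faces.

To check it, note that a cap meets only the squares of its own prism, each along one arc. Squares of different prisms can meet only within their arcs $w_iw_{i+1}$. Consecutive squares of one prism meet exactly along an arc $w_iw_i^*$, because $w_{i-1}\ne w_{i+1}$. Nonconsecutive squares of one prism share no starred node and lie over distinct arcs of the walk, so they share at most one node.

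Let $\mathfrak S_N$ be the symmetric group on $N$ letters. An *assignment* gives each oriented arc $xy$ an element $g_{xy}\in\mathfrak S_3$, with $g_{yx}=g_{xy}^{-1}$. It *satisfies* a face if the ordered product around the face is

* the identity, for a square;
* a transposition, for a cap of length 3;
* a 3-cycle, for a cap of length 6.

Each of these conditions specifies a conjugacy class closed under inversion. So the starting node and the direction do not matter.

Let $A_f$ be the set of satisfying assignments to the arcs of the face $f$. Then $|A_f|\le6^6$. Fix an orientation of every arc $e$, and write $a_e$ for the value of $a\in A_f$ on $e$. Any values on all but one arc of $f$ have the same number of satisfying completions. Hence, under the uniform distribution on $A_f$, the values on any two arcs are independent and uniform.

Call $(a,a')\in A_f\times A_{f'}$ *consistent* if $a$ and $a'$ agree on all common arcs. Let $P_{ff'}$ be the uniform distribution on consistent pairs. We allow $f=f'$.

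**Lemma 7** *(a) If $\Gamma$ is 3-colorable, there is a random assignment that satisfies every face and whose restriction to any two faces $f,f'$ has distribution $P_{ff'}$.*

*(b) If $\Gamma$ is far from colorable, every assignment violates at least a fraction $\varepsilon_0/15$ of the faces.*

*Proof.* (a) Identify the colors with the three transpositions, and take a proper coloring. Put the color of $u$ on the arc $ou'$. Put the identity on the other two arcs of $\lambda_u$ and on all arcs $w_iw_i^*$. Give $w_i^*w_{i+1}^*$ the value of $w_iw_{i+1}$. The product of two distinct transpositions is a 3-cycle, so all faces are satisfied.

A family $(r_x)$ of elements of $\mathfrak S_3$, indexed by the nodes, acts on assignments by $g_{xy}\mapsto r_xg_{xy}r_y^{-1}$. This action conjugates the product around each face, and so preserves satisfaction. Apply a uniformly random family. It remains to show that the action is transitive on the consistent pairs for any two faces.

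First consider one face. A family carries $a\in A_f$ to $b\in A_f$ exactly when

$$
r_y=b_{xy}^{-1}r_xa_{xy}\quad\text{on every arc }xy\text{ of }f. \tag{6}
$$

Start at a node $x$ and apply (6) around the cycle. The recursion closes if and only if $r_x$ conjugates the product of $a$ to the product of $b$, both taken from $x$. Such an $r_x$ exists because the two products lie in the same conjugacy class. For a square, every value of $r_x$ works.

Two faces with no common node can be treated separately. If distinct faces $f,f'$ meet, then by (∗) we may assume that $f'$ is a square. Solve (6) on $f$. Then solve it on $f'$, starting with the value already chosen at a common node. If there is a second common node, (6) on the common arc gives it the same value in both solutions, since both pairs are consistent. This proves transitivity.

(b) Given an assignment, color $u$ by the product around $\lambda_u$ if that product is a transposition, and arbitrarily otherwise. If all squares of a prism are satisfied, then

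$$
g_{w_i^*w_{i+1}^*}=g_{w_iw_i^*}^{-1}\,g_{w_iw_{i+1}}\,g_{w_{i+1}w_{i+1}^*}.
$$

The product around the cap is therefore conjugate to the product around the underlying walk. If all 15 faces of an edge $uv$ are satisfied, the products around $\lambda_u$ and $\lambda_v$ are transpositions whose product is a 3-cycle. So $u$ and $v$ have different colors. Every monochromatic edge thus has a violated face. □

The next lemma holds whether or not $\Gamma$ is colorable. It is the reason our moment problems are always feasible.

**Lemma 8** *There are a Euclidean space $H$ and vectors $u_{f,a},u_{e,g}\in H$, for $a\in A_f$ and $g\in\mathfrak S_3$, such that*

$$
\langle u_{f,a},u_{f',a'}\rangle=P_{ff'}(a,a'),\qquad
\sum_{a\in A_f:\ a_e=g}u_{f,a}=u_{e,g}\quad\text{for every arc }e\text{ of }f. \tag{7}
$$

*Proof.* All $L^2$ spaces below use uniform probability measures. Let $H_e$ be a copy of the mean-zero functions in $L^2(\mathfrak S_3)$. By pairwise independence, there is an orthogonal decomposition

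$$
L^2(A_f)=\mathbb R\oplus\bigoplus_{e\in f}H_e\oplus H_f'.
$$

So every $L^2(A_f)$ embeds isometrically in $H=\mathbb R\oplus\bigoplus_eH_e\oplus\bigoplus_fH'_f$. Let $u_{f,a}$ be the image of the indicator of $a$. Let $u_{e,g}\in\mathbb R\oplus H_e$ be the indicator of $g$. The second identity in (7) is immediate, as is the first when $f=f'$.

If $f,f'$ have no common arc, their spaces share only the summand $\mathbb R$. The inner product is then $1/(|A_f||A_{f'}|)$, as required.

Otherwise, by (∗), distinct faces have exactly one common arc $e$. The projection of $u_{f,a}$ on $\mathbb R\oplus H_e$ is the conditional expectation $(6/|A_f|)\,u_{e,a_e}$. The inner product is therefore $6/(|A_f||A_{f'}|)$ if $a_e=a'_e$, and zero otherwise. There are $|A_f||A_{f'}|/6$ consistent pairs, so this equals $P_{ff'}(a,a')$. □

**Tensor powers.** For an integer $T\ge1$, let $V$ be the set of $T$-tuples $v=(f_1,\dots,f_T)$ of faces. Put

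$$
A_v=\prod_{s=1}^TA_{f_s},\qquad u_{v,a}=\bigotimes_{s=1}^Tu_{f_s,a_s}\in H^{\otimes T}\quad(a\in A_v).
$$

If $\Gamma$ is 3-colorable, take $T$ independent copies of the random assignment in Lemma 7, and restrict the $s$th copy to $f_s$. This gives random elements $\mathbf a_v\in A_v$ with

$$
\mathbb P(\mathbf a_v=a,\ \mathbf a_{v'}=a')=\langle u_{v,a},u_{v',a'}\rangle. \tag{8}
$$

We write $\operatorname{avg}_v$ for the uniform average over $V$.

**Lemma 9** *For each $\eta\in(0,1)$ there is $T=T(\eta)$ with the following property. Let $\Gamma$ be far from colorable, and let $M$ be a linear map from $H^{\otimes T}$ to a Euclidean space. Define*

$$
z_{v,a}=Mu_{v,a},\qquad \rho_v^2=\sum_{a\in A_v}|z_{v,a}|^2,\qquad \widehat\rho_v=\max_{a\in A_v}|z_{v,a}|.
$$

*Then $\operatorname{avg}_v\widehat\rho_v\le\eta\,(\operatorname{avg}_v\rho_v^2)^{1/2}$.*

*Proof.* Consider the following game. One prover receives a uniform face $f$ and answers $a\in A_f$. The other receives a uniform arc $e$ of $f$ and answers $g\in\mathfrak S_3$. They win if $a_e=g$.

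A strategy of the second prover is an assignment. Each face that it violates has an arc on which the provers disagree. By Lemma 7(b), the value is at most $1-\varepsilon_0/90$. By Fact 2, there is $r$, depending only on $\eta$, such that the $r$-fold repetition has value less than $\eta^6/2^{13}$. Set $t=6^{6r}$ and choose

$$
T\ge r\,(1024\,t^2/\eta^4)^2 .
$$

Suppose the conclusion fails. Normalize so that $\operatorname{avg}_v\rho_v^2=1$ and $\operatorname{avg}_v\widehat\rho_v>\eta$. Let

$$
V_0=\{v:\ \widehat\rho_v\ge\eta/2,\ \rho_v\le4/\eta\}.
$$

Tuples with $\widehat\rho_v<\eta/2$ contribute at most $\eta/2$ to $\operatorname{avg}_v\widehat\rho_v$. Tuples with $\rho_v>4/\eta$ contribute at most $\eta/4$. Hence $V_0$ contributes more than $\eta/4$, and the Cauchy–Schwarz inequality gives $|V_0|\ge(\eta^2/16)|V|$.

Choose $v\in V$ uniformly, and independently choose a uniform $r$-element set $J\subset\{1,\dots,T\}$. Form a tuple $w$ by replacing $f_s$ with an independently chosen uniform arc of $f_s$, for each $s\in J$. Restricting assignments to those arcs defines a map $\operatorname{res}$ on $A_v$. Its fibers have at most $t$ elements. By (7), the sum

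$$
z_{w,b}:=\sum_{a:\ \operatorname{res}(a)=b}z_{v,a}
$$

depends only on $w$ and $b$. Fix a maximizer $b(w)$ of $|z_{w,b}|$ for each $w$.

For $v\in V_0$, define

$$
\mathcal L_v=\{a:|z_{v,a}|\ge\eta/4\},\qquad
\mathcal L'_v=\{a:|z_{v,a}|\ge\eta/(8t)\}.
$$

Then $1\le|\mathcal L_v|\le256/\eta^4$ and $|\mathcal L'_v|\le1024\,t^2/\eta^4$. Two distinct elements of $A_v$ differ at some position, and can have the same restriction only if that position lies in $J$. This has probability $r/T$. By a union bound, $\operatorname{res}$ is injective on $\mathcal L'_v$ with probability at least $1/2$.

Suppose it is injective. Each fiber then has at most one element of $\mathcal L'_v$, and the other elements contribute a vector of norm at most $\eta/8$. The fiber containing a maximizer of $|z_{v,a}|$ has a sum of norm at least $3\eta/8$. So $|z_{w,b(w)}|\ge3\eta/8$, and the fiber of $b(w)$ contains an element of $\mathcal L_v$.

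Now choose $a(v)$ uniformly in $\mathcal L_v$ for $v\in V_0$, and arbitrarily for other $v$. Then

$$
\mathbb P\big(\operatorname{res}(a(v))=b(w)\big)\ge\frac{\eta^2}{16}\cdot\frac12\cdot\frac{\eta^4}{256}=\frac{\eta^6}{2^{13}} .
$$

Condition on the function $a(\cdot)$, on $J$, and on the faces outside $J$. The coordinates in $J$ of $a(v)$ and $b(w)$ are then strategies for the $r$-fold repeated game. For some value of the conditioning they win with probability at least $\eta^6/2^{13}$. This contradicts the choice of $r$. □

**Prescribed marginals.** Let $E_N$ be the space of functions on $\{1,\dots,N\}$ with sum zero, with inner product $\langle\phi,\phi'\rangle=N^{-1}\sum_\theta\phi(\theta)\phi'(\theta)$.

**Lemma 10** *Let $F$ have mean zero and variance one, and let $0<\delta<1$. For every sufficiently large power of two $N$, we can write $F=N^{-1}\sum_{\theta=1}^NF^\theta$, where the distributions $F^\theta$ have rational means $\phi(\theta)$ and $1-\delta\le|\phi|^2<1$.*

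*Proof.* Let $\Phi\subset E_N$ be the set of mean vectors of all decompositions $F=N^{-1}\sum_\theta F^\theta$. It is convex and invariant under permutations. By Jensen's inequality it lies in the unit ball.

Cut the quantile function of $F$ into $N$ intervals of equal length. By $L^2$ martingale convergence, for large $N$ this gives $\phi^0\in\Phi$ with $|\phi^0|^2>1-\delta$. Since $\phi^0$ is not constant, differences of its permutations span $E_N$. Thus $\Phi$ has nonempty interior in $E_N$. The interior of such a convex set is dense in it [19, Theorem 6.3], so there is a rational interior point close to $\phi^0$. An interior point has norm less than one. □

*Proof of Theorem 1.* Choose $\delta\in(0,1/2]$ such that

$$
4\delta+\sqrt{m\delta}\le\varepsilon,\qquad
\big(\sqrt{2/\pi}+4\delta+2\sqrt\delta\big)^2\le2/\pi+\varepsilon. \tag{9}
$$

Apply Lemma 10 to $F_1,\dots,F_m$ with a common $N\ge2$. This gives distributions $F_j^\theta$ and mean vectors $\phi_j\in E_N$. Write $s_j=|\phi_j|$. Take $T$ from Lemma 9 with $\eta=\delta/\sqrt N$. None of these choices depends on $\Gamma$.

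*The matrix.* Identify each $A_v$ with a subset of a fixed set $\Lambda$ of size $6^{6T}$. Let $\Omega=(\mathfrak S_N)^\Lambda$. The indices are the triples $i=(j,v,\omega)$ with $1\le j\le m$, $v\in V$ and $\omega\in\Omega$. The set $I_j$ consists of those with first entry $j$, so $n=|V||\Omega|$. Define

$$
y_i=\sum_{a\in A_v}u_{v,a}\otimes(\phi_j\circ\omega_a)\ \in\ H^{\otimes T}\otimes E_N .
$$

For fixed $v$, the vectors $u_{v,a}$ are orthogonal and have squared norm $1/|A_v|$. Hence $|y_i|=s_j$.

Let $C_0$ be the Gram matrix of the $y_i$. Let $D_0$ be diagonal, with entries $1-s_j^2\in(0,\delta]$ on $I_j$, and set

$$
C=C_0+D_0.
$$

This is a positive definite correlation matrix. Its order is polynomial in the size of $\Gamma$. By (7), its entries are rational and computable in polynomial time. By Fact 1, it suffices to show that colorable graphs give case (i) and that graphs far from colorable give case (ii).

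*Suppose $\Gamma$ is 3-colorable.* Take the random elements $\mathbf a_v$ of (8) and an independent uniform $\theta\in\{1,\dots,N\}$. Conditionally on these, draw the $X_i$ independently, with

$$
X_{(j,v,\omega)}\sim F_j^{\,\omega_{\mathbf a_v}(\theta)} .
$$

The index $\omega_{\mathbf a_v}(\theta)$ is uniform, so $X_{(j,v,\omega)}\sim F_j$. For distinct $i=(j,v,\omega)$ and $i'=(j',v',\omega')$, equation (8) gives

$$
\mathbb E(X_iX_{i'})=\sum_{a,a'}\langle u_{v,a},u_{v',a'}\rangle\,\langle\phi_j\circ\omega_a,\ \phi_{j'}\circ\omega'_{a'}\rangle=\langle y_i,y_{i'}\rangle .
$$

All variances equal one, so $\operatorname{Cov}(X)=C$. This is case (i).

*Suppose $\Gamma$ is far from colorable.* For $x\in\mathbb R^d$, let $\|x\|^2=d^{-1}\sum_ix_i^2$. Let $\nu_j(x)$ be the empirical distribution of $(x_i)_{i\in I_j}$.

First fix $x$ in the range of $C_0$. Then $x_i=\langle z,y_i\rangle$ for a vector $z$, which we choose to depend linearly on $x$. Define $M:H^{\otimes T}\to E_N$ by $\langle Mu,\phi\rangle=\langle z,u\otimes\phi\rangle$. In the notation of Lemma 9,

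$$
x_{(j,v,\omega)}=\sum_{a\in A_v}\langle z_{v,a},\ \phi_j\circ\omega_a\rangle. \tag{10}
$$

Fix $j$ and $v$, and let $\omega$ be uniform in $\Omega$. The terms of (10) are independent, have mean zero, and are bounded in absolute value by $\widehat\rho_v$. The coordinates of $\phi_j\circ\omega_a$ have variance $s_j^2$ and pairwise covariance $-s_j^2/(N-1)$. So the term indexed by $a$ has variance $s_j^2|z_{v,a}|^2/(N-1)$.

Put $\tau_v=\rho_v/\sqrt{N-1}$ and $s^2=m^{-1}\sum_js_j^2$. Averaging the first two moments of (10) over $j$ and $v$ gives

$$
\sum_ix_i=0,\qquad \|x\|^2=s^2\operatorname{avg}_v\tau_v^2. \tag{11}
$$

Let $G_x=\operatorname{avg}_v\operatorname{law}(s\tau_vZ)$. This is a normal scale mixture with second moment $\|x\|^2$. By Fact 3, the distribution of (10) is within $\widehat\rho_v$ of that of $s_j\tau_vZ$. Also $|s_j-s|\le\delta$ and $s\ge1/2$. Lemma 9 and (11) now give

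$$
W(\nu_j(x),G_x)\le\operatorname{avg}_v(\widehat\rho_v+\delta\tau_v)
\le\big(\eta\sqrt{N-1}+\delta\big)\frac{\|x\|}{s}\le4\delta\|x\|. \tag{12}
$$

Now let $X$ be any mean-zero vector with covariance $C$. Let $\Pi$ be the orthogonal projection on the range of $C_0$, and put $X'=\Pi X$. Then

$$
\mathbb E\|X'\|^2\le1,\qquad
\mathbb E\|X-X'\|^2=d^{-1}\operatorname{tr}\big((I-\Pi)D_0\big)\le\delta. \tag{13}
$$

The mixture $G=\mathbb E\,G_{X'}$ therefore belongs to $\mathcal G$. The average marginal distribution on $I_j$ is $\mathbb E\,\nu_j(X)$, and $W(\nu_j(X),\nu_j(X'))\le\sqrt m\,\|X-X'\|$. By (12) and (13),

$$
W(\mathbb E\,\nu_j(X),G)\le\sqrt{m\delta}+4\delta\le\varepsilon .
$$

This proves (2).

Finally, $\int|y|\,dG_x(y)\le\sqrt{2/\pi}\,\|x\|$. Apply (12) to the absolute value function, average over $j$, and use $\sum_iX_i'=0$. This yields

$$
\frac1d\sum_i|X_i|+\Big|\frac1d\sum_iX_i\Big|
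\le\big(\sqrt{2/\pi}+4\delta\big)\|X'\|+2\|X-X'\| .
$$

Minkowski's inequality, (13) and (9) give (3). This is case (ii).

The complete graphs on three and four vertices show that both cases occur. □

*Proof of Theorem 4.* Up to an additive constant,

$$
\psi(s)=\frac12\sum_{i=1}^m|a_i^Ts-K_i|+\frac12a_0^Ts. \tag{14}
$$

Hence $|\psi(s)-\psi(s')|\le\gamma(s-s')$. If $S'$ is an independent copy of a feasible $S$, then

$$
\operatorname{Var}(\psi(S))=\tfrac12\mathbb E\big(\psi(S)-\psi(S')\big)^2\le\mathbb E\,\gamma\big((S-S')/\sqrt2\big)^2 .
$$

The vector $(S-S')/\sqrt2$ has mean zero and covariance $\Sigma$. This proves one inequality in (4).

Conversely, let $X$ have mean zero and covariance $\Sigma$. Put $Y=X$ if $a_0^TX\ge0$, and $Y=-X$ otherwise. Then $\mathbb E(YY^T)=\Sigma$ and $\gamma(Y)=\gamma(X)$. Write $b=\mathbb EY$. Let $\zeta$ be Bernoulli with mean $p$ and let $\xi$ be a uniform sign, with $Y,\zeta,\xi$ independent. The vector

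$$
S_p=\mu+p^{-1/2}\zeta Y+\sqrt p\,(\xi-1)\,b
$$

has mean $\mu$ and covariance $(\Sigma-pbb^T)+pbb^T=\Sigma$. By (14) and $a_0^TY\ge0$,

$$
\psi(S_p)=\psi(\mu)+p^{-1/2}\zeta\,\gamma(Y)+e_p .
$$

Here $|e_p|$ is bounded by a constant when $\zeta=1$, and by a constant times $\sqrt p$ when $\zeta=0$. So $e_p\to0$ in $L^2$ as $p\to0$. The middle term has variance $\mathbb E\gamma(X)^2-p(\mathbb E\gamma(X))^2$. Thus $\operatorname{Var}(\psi(S_p))\to\mathbb E\gamma(X)^2$, which proves (4).

Minkowski's inequality gives $\mathbb E\gamma(X)^2\le B$ for every $X$ in (4). For normal $X$, we have $\mathbb E\gamma(X)^2\ge(\mathbb E\gamma(X))^2=\frac2\pi B$. □
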